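\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pz}{\mathcal{P}_0}

\title{\bf On the Explicit Solution of the Linear\\ FitzHugh--Nagumo Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The initial value problem $\Pz$ for the FitzHugh--Nagumo system on the real
line is considered, with positive diffusion, linear kinetics and a constant
source. De Angelis and Renno stated that, for continuous data of growth at
most $c_1\exp(c_2|x|^{1+\alpha})$, $0<\alpha<1$, the only solution with growth
of this type is given by three Bessel kernels. A short elementary proof of
their theorem is presented, with a factor missing from the printed formula
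restored. Existence follows from one integration by parts, and uniqueness from
one comparison function. No integral transforms, volume potentials or fixed
point arguments are needed.
\end{abstract}

\noindent Keywords: {\em Reaction--diffusion systems. Bessel kernels. Maximum
principle}

\section{Introduction}

The propagation of an impulse along a nerve fibre is often described by the
FitzHugh--Nagumo system \cite{F,NAY}
\begin{equation}\label{fhn}
u_t=\varepsilon u_{xx}-v+f(u),\qquad v_t=bu-\beta v,
\end{equation}
in which $u$ is the membrane potential, $v$ accounts for recovery and $f$ is a
cubic. Following McKean \cite{M} and Rinzel and Keller \cite{RK}, the cubic can
be replaced by $\eta(u-a)-u$, with $\eta$ the Heaviside function. On each side
of the threshold $a$ the system is then linear, with a constant source
$\bar\eta\in\{0,1\}$.

For this linear system De Angelis and Renno \cite[Theorem 2.3]{DR1} gave the
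explicit solution of the initial value problem $\Pz$, and asserted its
uniqueness, for continuous and possibly unbounded data. Their note states the
supporting results without proof. The closest detailed treatment is their paper
\cite{DR2}, which allows nonlinear sources but requires bounded data with
bounded continuous derivative. It computes the Laplace transform of the
fundamental solution, verifies its differential equation, estimates its
integrals, passes to an integral equation containing a volume potential, and
applies the contraction principle on successive time intervals. The kernel
calculations are extended to the FitzHugh--Rinzel system in \cite{DD}.

The purpose of this note is to prove the theorem of \cite{DR1}, for all the
data allowed there, by a shorter route. The data are convolved with the heat
kernel \emph{before} anything is differentiated. Each term of the formula then
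becomes a time integral of a continuous solution of the heat equation against
an entire function. One integration by parts gives the differential equations,
and its boundary term supplies the source $e^{-\beta t}v_0$ that would
otherwise call for a volume potential. Uniqueness is obtained on the whole time
interval at once, without using the kernels.

The ingredients have earlier sources. Solutions of coupled diffusion equations
were written as time integrals of uncoupled ones by Hill and Aifantis
\cite{HA}, and in general form by McNabb \cite{Mc}, whose kernels satisfy a
hyperbolic system, as do those in \eqref{shift} below. The integration by parts
occurs in \cite[Theorem 2.2]{DR2}, where it is applied to the kernel $K_0$
itself. The comparison function is the usual one for Tychonoff's uniqueness
theorem \cite{T}, \cite[\S 2.3.3]{E}, and such comparisons are classical for
weakly coupled systems \cite{KKC,PW}. What is offered here is their arrangement
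into a short complete proof. No result of these works is assumed.

\section{Statement of the problem and proofs}

Let $\varepsilon,T>0$, let $k,b,\beta\ge0$ and let $\bar\eta$ be a real
constant. The linear case of \cite{DR1} is $k=1$, $\bar\eta\in\{0,1\}$. With
\[
\Omega_T=\R\times(0,T],\qquad L=\partial_t-\varepsilon\partial_{xx}+k,
\]
the problem $\Pz$ reads
\begin{equation}\label{P}
\left\{
\begin{array}{ll}
Lu+v=\bar\eta,\qquad (\partial_t+\beta)v=bu & \mbox{in }\Omega_T,\\[1mm]
u(x,0)=u_0(x),\qquad v(x,0)=v_0(x) & \mbox{for }x\in\R .
\end{array}\right.
\end{equation}
A function $\psi$ on $\R$ is called \emph{admissible} if it is continuous and
\begin{equation}\label{growth}
|\psi(x)|\le c_1\exp\bigl(c_2|x|^{1+\alpha}\bigr)
\end{equation}
for some $c_1,c_2>0$ and $0<\alpha<1$. The same word is used for continuous
functions on $\R\times[0,T]$ that obey such a bound uniformly in $t$. An
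\emph{admissible solution} is a pair of admissible functions $u,v$ that satisfy
\eqref{P}, with $u_t,u_x,u_{xx},v_t$ continuous in $\Omega_T$.

The kernels of \cite{DR1} are built from
\begin{gather*}
g(x,y)=\frac{e^{-ky-x^2/(4\varepsilon y)}}{2\sqrt{\pi\varepsilon y}},\\
\Phi_n(y,\tau)=e^{-\beta\tau}\Bigl(\frac{\tau}{by}\Bigr)^{\frac{n-1}{2}}
J_{n-1}\bigl(2\sqrt{by\tau}\,\bigr)\qquad(n=0,1,2,\dots),
\end{gather*}
where $J_\nu$ is the Bessel function of the first kind. They are
\begin{equation}\label{K}
\begin{gathered}
K_0=g+G_0,\qquad K_1=G_1,\qquad K_2=G_2,\\
G_n(x,t)=\int_0^t\Phi_n(y,t-y)\,g(x,y)\,dy,
\end{gathered}
\end{equation}
and $K_n*\psi$ stands for $\int_\R K_n(x-\xi,t)\,\psi(\xi)\,d\xi$.

Put $p_j(z)=z^j/j!$ for $j\ge0$ and $p_j=0$ for $j<0$. The power series that
defines $J_{n-1}$ gives
\[
\Phi_n(y,\tau)=e^{-\beta\tau}\sum_{m\ge0}p_m(-by)\,p_{m+n-1}(\tau).
\]
Thus $\Phi_n$ is an entire function of $(y,\tau)$, and the series fixes its
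meaning when $by\tau=0$. Since $p_j'=p_{j-1}$, one reads off
\begin{gather}
\partial_y\Phi_n=-b\,\Phi_{n+1},\qquad
(\partial_\tau+\beta)\Phi_{n+1}=\Phi_n,\label{shift}\\
\Phi_0(0,t)=0,\quad \Phi_1(0,t)=e^{-\beta t},\quad
\Phi_1(t,0)=1,\quad \Phi_2(t,0)=0.\label{edge}
\end{gather}
These relations carry over to the convolutions as follows.

\begin{theorem}\label{t1}
Let $\psi$ be admissible. The integrals $W_n=K_n*\psi$ $(n=0,1,2)$ converge
absolutely in $\Omega_T$ and extend to admissible functions, with $W_0=\psi$
and $W_1=W_2=0$ at $t=0$. In $\Omega_T$ they have continuous derivatives
$\partial_t,\partial_x,\partial_{xx}$, and
\begin{gather}
(\partial_t+\beta)W_1=W_0,\qquad(\partial_t+\beta)W_2=W_1,\label{A}\\
LW_0=-bW_1,\qquad LW_1=e^{-\beta t}\psi-bW_2.\label{B}
\end{gather}
\end{theorem}

\begin{proof}
Consider the Poisson integral
\[
h(x,y)=\int_\R g(x-\xi,y)\,\psi(\xi)\,d\xi
=\frac{e^{-ky}}{\sqrt\pi}\int_\R e^{-z^2}
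\psi\bigl(x+2z\sqrt{\varepsilon y}\,\bigr)\,dz .
\]
As $|x+r|^{1+\alpha}\le2|x|^{1+\alpha}+2|r|^{1+\alpha}$, the last integrand is
bounded in modulus, for $0\le y\le T$, by
$c_1\exp(2c_2|x|^{1+\alpha})\exp(C|z|^{1+\alpha}-z^2)$ with $C$ constant. By
dominated convergence $h$ is admissible and $h(x,0)=\psi(x)$. For $y>0$ the
Gaussian decay of $g$ and its derivatives allows differentiation under the
first integral, so that $h$ is smooth there and $h_y=\varepsilon h_{xx}-kh$.

The same bound justifies Fubini's theorem, which gives
\[
W_0=h+I_0,\qquad W_1=I_1,\qquad W_2=I_2,
\]
where
\begin{equation}\label{I}
I_n(x,t)=\int_0^t\Phi_n(y,t-y)\,h(x,y)\,dy .
\end{equation}
Since $\Phi_n$ is continuous, each $I_n$ is admissible and vanishes at $t=0$.
In the integrals below, $\Phi_n$ and its derivatives are evaluated at
$(y,t-y)$. Leibniz's rule yields the continuous derivative
\begin{equation}\label{It}
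\partial_tI_n=\Phi_n(t,0)\,h(x,t)+\int_0^t(\partial_\tau\Phi_n)\,h\,dy,
\end{equation}
and \eqref{A} follows from \eqref{shift} and \eqref{edge}.

For $0<\delta<t$ let $I_n^\delta$ be the integral \eqref{I} taken over
$[\delta,t]$, where $h$ is smooth. Integrating by parts and using
\eqref{shift},
\begin{align*}
(\varepsilon\partial_{xx}-k)I_n^\delta=\int_\delta^t\Phi_n\,h_y\,dy
={}&\Phi_n(t,0)\,h(x,t)-\Phi_n(\delta,t-\delta)\,h(x,\delta)\\
&+\int_\delta^t(\partial_\tau\Phi_n+b\,\Phi_{n+1})\,h\,dy .
\end{align*}
The last expression contains no derivative of $h$. Hence, as
$\delta\downarrow0$, both $I_n^\delta$ and $\partial_{xx}I_n^\delta$ converge
uniformly on compact subsets of $\Omega_T$. So does $\partial_xI_n^\delta$, by
Taylor's formula $F'(x)=F(x+1)-F(x)-\int_0^1(1-r)F''(x+r)\,dr$. Therefore
$\partial_xI_n$ and $\partial_{xx}I_n$ exist and are continuous in $\Omega_T$.
Subtracting the limit of the identity from \eqref{It} leaves
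\[
LI_n=\Phi_n(0,t)\,\psi(x)-b\,I_{n+1}.
\]
By \eqref{edge} and $Lh=0$, this is \eqref{B}.
\end{proof}

\begin{theorem}\label{t2}
If $\bar\eta=0$ and $u_0=v_0=0$, every admissible solution of $\Pz$ is zero.
\end{theorem}

\begin{proof}
On $\R\times[0,T]$ the function
\[
Z(x,t)=\frac{1}{\sqrt{2T-t}}\,
\exp\Bigl[\frac{x^2}{4\varepsilon(2T-t)}+(b+2)t\Bigr]
\]
satisfies
\[
Z_t-\varepsilon Z_{xx}=(b+2)Z,\qquad Z_{xx}>0,\qquad
Z\ge(2T)^{-1/2}e^{x^2/(8\varepsilon T)}.
\]
Since $1+\alpha<2$, the ratio $\max(|u|,|v|)/Z$ tends to $0$ as
$|x|\to\infty$, uniformly in $t$. It therefore attains its maximum $M$ at some
point $Q$.

Suppose $M>0$. Then $Q\in\Omega_T$, because the data vanish. After replacing
$(u,v)$ by $(-u,-v)$ if necessary, one of the nonpositive functions $u-MZ$,
$v-MZ$ vanishes at $Q$. Its time derivative there is nonnegative, also when $Q$
lies on $t=T$. If this function is $u-MZ$, then moreover $u_{xx}\le MZ_{xx}$ at
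$Q$, and at that point
\[
(b+2)MZ\le u_t-\varepsilon u_{xx}=-ku-v\le MZ .
\]
If it is $v-MZ$, then at $Q$
\[
(b+2)MZ\le MZ_t\le v_t=bu-\beta v\le bMZ .
\]
Both are impossible, so $M=0$.
\end{proof}

It remains to account for the constant source. Define $N_1(t)$ and $N_2(t)$ by
\begin{equation}\label{N}
\begin{gathered}
N_1'+kN_1+bN_2=\bar\eta,\qquad N_2'+\beta N_2=N_1,\\
N_1(0)=N_2(0)=0 .
\end{gathered}
\end{equation}
For $k=1$ the characteristic roots are $-q\pm i\gamma$, where $q=(1+\beta)/2$
and $\gamma^2=b-(\beta-1)^2/4$. Hence, if also $b+\beta>0$,
\begin{align*}
N_2&=\frac{\bar\eta}{b+\beta}
\Bigl[1-e^{-qt}\Bigl(\cos\gamma t+q\,\frac{\sin\gamma t}{\gamma}\Bigr)\Bigr],\\
N_1&=\beta N_2+\bar\eta\,e^{-qt}\,\frac{\sin\gamma t}{\gamma}.
\end{align*}
Here $\gamma$ may be imaginary, and $(\sin\gamma t)/\gamma$ means $t$ if
$\gamma=0$. These are the functions (2.15)--(2.16) of \cite{DR1}. The theorem
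of De Angelis and Renno now follows.

\begin{theorem}\label{t3}
Let $\varepsilon>0$, $k,b,\beta\ge0$, and let $u_0,v_0$ be continuous functions
satisfying \eqref{growth}. For every $T>0$ the problem $\Pz$ has exactly one
admissible solution, namely
\begin{equation}\label{sol}
\left\{
\begin{array}{l}
u=N_1(t)+K_0*u_0-K_1*v_0,\\[2mm]
v=b\,\bigl[N_2(t)+K_1*u_0-K_2*v_0\bigr]+e^{-\beta t}v_0(x).
\end{array}\right.
\end{equation}
\end{theorem}

\begin{proof}
By Theorem \ref{t1}, the pair \eqref{sol} is admissible, has the required
derivatives and takes the initial values $u_0,v_0$. From \eqref{A} and
\eqref{N} one gets $(\partial_t+\beta)v=bu$. From \eqref{B} and \eqref{N},
\[
Lu=\bar\eta-bN_2-b\,K_1*u_0-e^{-\beta t}v_0+b\,K_2*v_0=\bar\eta-v .
\]
The difference of two admissible solutions vanishes by Theorem \ref{t2}.
\end{proof}

\begin{remark}
The factor $b$ in \eqref{sol} is absent from formula (2.17) of \cite{DR1}. This
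is a misprint, since the factor appears in (2.6) and (3.3) of that paper and in
\cite[(56)]{DR2}. It cannot be dropped when $b\ne1$: for $u_0=1$, $v_0=0$,
$\bar\eta=0$, the formula without it gives $v_t\to1$ as $t\downarrow0$, whereas
\eqref{P} requires $v_t\to b$.
\end{remark}

\section{Damped waves and a priori estimates}

Two applications to the linear problem, known from \cite{DR1,DR2}, can be
recovered in a few lines.

Take $\bar\eta=0$, $v_0=0$ and $u_0=A\cos\omega x$ with $\omega>0$. Put
$\kappa=k+\varepsilon\omega^2$, assume $b>(\kappa-\beta)^2/4$, and let
$\rho=[\,b-(\kappa-\beta)^2/4\,]^{1/2}$. The function
\[
w=\frac{A}{2\rho}\,e^{-(\kappa+\beta)t/2}
\bigl[\sin(\omega x+\rho t)-\sin(\omega x-\rho t)\bigr]
\]
satisfies $L(\partial_t+\beta)w=(\partial_t+\kappa)(\partial_t+\beta)w=-bw$,
with $w=0$ and $w_t=u_0$ at $t=0$. By uniqueness, \eqref{sol} reduces to
$u=(\partial_t+\beta)w$, $v=bw$. It consists of two damped waves moving in
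opposite directions with speed $\rho/\omega$.

Now let $\bar\eta$ be arbitrary and let the data be continuous and bounded,
with supremum norm $\|\cdot\|$. The classical inequalities $|J_0(z)|\le1$ and
$|J_{\pm1}(z)|\le z/2$ for $z\ge0$ \cite[\S3.31]{W} show that, for
$y,\tau\ge0$,
\[
|\Phi_0|\le by\,e^{-\beta\tau},\qquad|\Phi_1|\le e^{-\beta\tau},\qquad
|\Phi_2|\le\tau e^{-\beta\tau}.
\]
Insert these and $|h(x,y)|\le e^{-ky}\|\psi\|$ in \eqref{I}. With
$E(t)=\int_0^te^{-ky-\beta(t-y)}\,dy$, the solution \eqref{sol} satisfies, for
all $t>0$,
\begin{equation}
\left\{
\begin{array}{l}
|u-N_1|\le\bigl(e^{-kt}+bt\,E(t)\bigr)\|u_0\|+E(t)\,\|v_0\|,\\[2mm]
|v-bN_2|\le b\,E(t)\,\|u_0\|+\bigl(e^{-\beta t}+bt\,E(t)\bigr)\|v_0\| .
\end{array}\right.
\end{equation}
When $k,\beta>0$, the contribution of bounded data therefore decays
exponentially, uniformly in $x$.

\begin{thebibliography}{99}

\bibitem{F} R. FitzHugh, {\it Impulses and physiological states in theoretical
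models of nerve membrane}, Biophys. J. 1 (1961), 445--466.

\bibitem{NAY} J. Nagumo, S. Arimoto, S. Yoshizawa, {\it An active pulse
transmission line simulating nerve axon}, Proc. IRE 50 (1962), 2061--2070.

\bibitem{M} H. P. McKean, Jr., {\it Nagumo's equation}, Advances in Math. 4
(1970), 209--223.

\bibitem{RK} J. Rinzel, J. B. Keller, {\it Traveling wave solutions of a nerve
conduction equation}, Biophys. J. 13 (1973), 1313--1337.

\bibitem{DR1} M. De Angelis, P. Renno, {\it On the FitzHugh--Nagumo model},
arXiv:1202.5783.

\bibitem{DR2} M. De Angelis, P. Renno, {\it Existence, uniqueness and a priori
estimates for a non linear integro-differential equation}, Ricerche Mat. 57
(2008), 95--109; arXiv:1203.0441.

\bibitem{DD} F. De Angelis, M. De Angelis, {\it On solutions related to
FitzHugh--Rinzel type model}, arXiv:1908.00997.

\bibitem{HA} J. M. Hill, E. C. Aifantis, {\it On the theory of diffusion in
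media with double diffusivity II. Boundary-value problems}, Quart. J. Mech.
Appl. Math. 33 (1980).

\bibitem{Mc} A. McNabb, {\it An uncoupling procedure for a class of coupled
linear partial differential equations}, J. Austral. Math. Soc. Ser. B 26
(1985), doi:10.1017/S0334270000004689.

\bibitem{T} A. Tychonoff, {\it Th\'eor\`emes d'unicit\'e pour l'\'equation de
la chaleur}, Mat. Sb. 42 (1935), 199--216.

\bibitem{E} L. C. Evans, {\it Partial Differential Equations}, 2nd ed., Amer.
Math. Soc., Providence, 2010.

\bibitem{KKC} T. Kusano, T. Kuroda, L.-S. Chen, {\it Weakly coupled parabolic
systems with unbounded coefficients}, Hiroshima Math. J. 3 (1973), 1--14.

\bibitem{PW} M. H. Protter, H. F. Weinberger, {\it Maximum Principles in
Differential Equations}, Prentice-Hall, Englewood Cliffs, 1967.

\bibitem{W} G. N. Watson, {\it A Treatise on the Theory of Bessel Functions},
2nd ed., Cambridge University Press, 1944.

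\end{thebibliography}
\end{document}
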